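# A necessary and sufficient condition for unique solvability of HJBI equations of bounded population dynamics with controlled noise and unbounded ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation of a controlled population in the interval [0,1]. Both players may act on the volatility, which is only continuous and may vanish anywhere. The ambiguity is unbounded, and the jumps have finite variation but may have infinite activity. The coefficients of the dynamics are time-independent, and the migration drift satisfies a one-sided Osgood condition. We prove that a largest and a smallest continuous viscosity solution always exist. They coincide for every continuous, possibly time-dependent, running cost if and only if the Hamiltonian passes an explicit integral test. The same test is equivalent to the comparison principle for bounded semicontinuous sub- and super-solutions. When the volatility is a function $a(x)$ times a nonvanishing controlled factor, the test says that $a^{-2}$ is not integrable near any interior zero of $a$. This extends and makes sharp a uniqueness theorem of Yoshioka and Tsujimura.

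**AMS Classification:** 49L25, 35K65, 35B51, 35R09, 93E20

## 1. Introduction

A population limited by its habitat is naturally described by a stochastic process in a bounded interval, with noise that disappears at the two ends [1]. Its manager seldom knows the dynamics exactly. Multiplier robust control [2] represents this ambiguity by an opponent, nature, who distorts the model and pays an entropic penalty. The optimality equation is then a degenerate and nonlocal HJBI equation.

Yoshioka and Tsujimura [3, Theorem 1] proved that such an equation has at most one continuous viscosity solution. Their volatility is Lipschitz continuous, positive in the interior, and uncontrolled. Their ambiguity is bounded and their jumps have finite intensity. They left unbounded ambiguity and controlled diffusion for future work. Lipschitz continuity is itself restrictive, since it excludes the demographic noise $\sqrt{x(1-x)}$.

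General comparison theorems for degenerate equations [4, 5] assume a Lipschitz square root of the diffusion coefficient. The recent theorem of Davini and Ishii [6] keeps this assumption, and that of Della Corte et al. [7] uses a coupling condition in its place. Less regularity suffices under uniform ellipticity [8]. These results hold in any dimension, and [5–7] allow kinds of jumps that we do not consider. They give sufficient conditions only.

More is known about linear problems. Crandall and Huan [9] studied non-uniqueness of viscosity solutions of degenerate equations with irregular coefficients. For continuous $a$, Engelbert and Schmidt [10] showed that $\mathrm dX=a(X)\mathrm dB$ is unique in law exactly when $a^{-2}$ is not integrable near any zero of $a$. Costantini and Kurtz [11] showed that comparison for a linear equation implies uniqueness in law. We claim no novelty for the linear local case.

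The objective of this paper is a necessary and sufficient condition for the fully nonlinear, nonconvex, and nonlocal equation in one dimension. Under Assumption 1 below, Theorem 1 gives extremal continuous solutions. Theorem 2, the main result, shows that uniqueness for all continuous running costs, comparison, and an integral test are equivalent. No modulus of continuity is imposed on the volatility. The test cannot be replaced by well-posedness of the dynamics under each fixed control, as Example 1 shows.

Several ingredients are borrowed. Concave penalization comes from Ishii and Lions [8], and Perron's method from Ishii [12]. The study of one-sided slopes at a maximum point, after reduction to a stationary problem, follows an idea of Lions and Souganidis for junctions [13]. The test functions in Lemma 2 are a nonlinear version of those of Yamada and Watanabe [14].

Section 2 describes the model. Section 3 contains the theorems, their proofs, and examples. Section 4 concludes.

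## 2. Mathematical model

### 2.1 Mathematical setting

Fix $T>0$ and set $\Omega=[0,1]$ and $D=[0,T)\times\Omega$. The decision-maker chooses $q\in Q$ and nature chooses a parameter $\omega\in W$. Here $Q$ and $W$ are compact metric spaces, and we write $\alpha=(q,\omega)$.

A jump of signed size $z\in[-1,1]$ moves $x$ to
$$\tau_zx=(1+z)x\quad(z\le0),\qquad \tau_zx=x+z(1-x)\quad(z>0).$$
These are the jumps of [3]. They preserve $\Omega$ and satisfy
$$|\tau_zx-x|\le|z|,\qquad|\tau_zx-\tau_zy|\le|x-y|.\tag{1}$$
Jumps are grouped into classes $e$, which form a σ-finite measure space $(E,\nu)$. The measure $\nu$ gives their intensities, and a probability kernel $\pi(e,\mathrm dz)$ gives their sizes.

### 2.2 Nominal model

Let $B$ be a Brownian motion and $N$ an independent Poisson random measure with intensity $\mathrm dt\,\nu(\mathrm de)\pi(e,\mathrm dz)$. The population follows
$$\mathrm dX_t=(b+\sigma r)(X_t,\alpha_t)\,\mathrm dt+\sigma(X_t,\alpha_t)\,\mathrm dB_t+\int(\tau_zX_{t-}-X_{t-})\,N(\mathrm dt,\mathrm de,\mathrm dz).$$
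The term $b$ describes migration and $\sigma r$ describes growth. The control cost is $h$.

***Assumption 1***

(i) The functions $b,\sigma,r,h$ are continuous on $\Omega\times Q\times W$.

(ii) For all $\alpha$, $\sigma(0,\alpha)=\sigma(1,\alpha)=0$ and $b(0,\alpha)\ge0\ge b(1,\alpha)$.

(iii) For all $\alpha$ and $x<y$, $b(y,\alpha)-b(x,\alpha)\le\rho(y-x)$. Here $\rho\in C[0,1]\cap C^1(0,1]$, $\rho(0)=0$, $\rho'\ge1$, and $\int_0^1\mathrm ds/\rho(s)=\infty$.

(iv) $\int_E\int|z|\,\pi(e,\mathrm dz)\,\nu(\mathrm de)<\infty$.

This assumption is in force throughout. Condition (iii) holds if $b$ is Lipschitz continuous in $x$, uniformly in $\alpha$.

### 2.3 Ambiguous model

Nature may add any drift $\lambda_t\in\mathbb R$ to $B$ and multiply the intensity of class $e$ by any $\theta_t(e)\ge0$. The running cost, which the decision-maker minimizes and nature maximizes, is
$$f(t,X_t)+h(X_t,\alpha_t)-\frac{\lambda_t^2}{2\psi_0}-\int_E\frac{\theta_t\ln\theta_t+1-\theta_t}{\psi(e)}\,\nu(\mathrm de).$$
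Here $f\in C(\bar D)$, the function $\psi>0$ is bounded and measurable, and $\psi_0\ge0$. The case $\psi_0=0$ means $\lambda\equiv0$.

### 2.4 HJBI equation

Formal dynamic programming, with the maximization over $\lambda$ and $\theta$ carried out explicitly, gives
$$\mathcal E[\Phi]:=\Phi_t+F(x,\Phi_x,\Phi_{xx})+\mathcal N\Phi+f=0\quad\text{in }D,\tag{2}$$
where
$$F(x,p,A)=\min_{q\in Q}\max_{\omega\in W}\Big\{\tfrac12\sigma^2(A+\psi_0p^2)+(b+\sigma r)p+h\Big\},$$
$$\mathcal N\varphi(x)=\mathcal J\big(z\mapsto\varphi(\tau_zx)-\varphi(x)\big),\qquad \mathcal J(k)=\int_E\frac{\exp\big(\psi(e)\int k(z)\pi(e,\mathrm dz)\big)-1}{\psi(e)}\,\nu(\mathrm de).$$
As in [3], the equation holds at $x=0,1$ too, and there is no boundary condition. We call $f$ the source. Our results concern (2) itself and do not use its formal derivation.

***Remark 1***

Equation (17) of [3] is a special case. Take volatility $\sigma_0a(x)$, $b=\gamma_1(1-x)-\gamma_0x$, and $E=\{1,2\}$, and write the growth term as $\sigma_0a(x)\cdot r(q)/\sigma_0$. To restrict $\lambda$ to a compact interval, as is done there, treat $\lambda$ as $\omega$, put it into $r$ and its penalty into $h$, and drop the term $\psi_0p^2$.

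## 3. Mathematical analysis

### 3.1 Key lemmas

By Assumption 1(iv), $\mathcal J(k)\in[-\infty,\infty)$ is defined for bounded Borel $k\le C|z|$. Similarly, $\mathcal J(k)\in(-\infty,\infty]$ is defined for bounded Borel $k\ge-C|z|$.

***Lemma 1***

*(P1) $F$ is continuous and nondecreasing in $A$. It is locally Lipschitz continuous in $p$, uniformly in $(x,A)$.*

*(P2) $F(0,p,A)$ and $F(1,p,A)$ do not depend on $A$. The first is nondecreasing in $p$ and the second is nonincreasing.*

*(P3) There is $C_0$ with the following property. For each small $\varepsilon>0$ there is $\eta>0$ such that*
$$F(y,p,-p^2/\varepsilon)\le F(x,p,p^2/\varepsilon)+C_0\varepsilon$$
*whenever $|x-y|\le\eta$, $p(y-x)\ge0$, and $|p|\rho(|x-y|)\le\varepsilon$.*

*(P4) $\mathcal J$ is nondecreasing. If $k_n,k\le C|z|$ and $\limsup k_n\le k$ pointwise, then $\limsup\mathcal J(k_n)\le\mathcal J(k)$. If $k_n,k\ge-C|z|$ and $\liminf k_n\ge k$, then $\liminf\mathcal J(k_n)\ge\mathcal J(k)$.*

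**(Proof of Lemma 1)**

(P1) and (P2) follow from Assumption 1(i) and (ii). (P4) is Fatou's lemma, applied to $\pi$ and then to $\nu$.

For (P3), let $\varepsilon\psi_0\le1/2$ and fix $\alpha$. For every real $s$, in particular $s=\sigma p$,
$$\tfrac12(\psi_0-1/\varepsilon)s^2+rs\le\varepsilon r^2,\qquad \tfrac12(\psi_0+1/\varepsilon)s^2+rs\ge-\varepsilon r^2.$$
Also $(b(y,\alpha)-b(x,\alpha))p\le|p|\rho(|x-y|)\le\varepsilon$, and $h(y,\alpha)-h(x,\alpha)\le\varepsilon$ for small $\eta$. These bounds are uniform in $\alpha$, so $C_0=2\max r^2+2$ works. □

We record three consequences.

* By (P1) and (P2), if $\chi_1,\chi_2\in C^2$ and $\chi_1-\chi_2$ has a local maximum relative to $\Omega$ at $x$, then
$$F(x,\chi_1',\chi_1'')\le F(x,\chi_2',\chi_2'').\tag{3}$$
* By (P4) and (1), $\mathcal N\varphi$ is continuous when $\varphi$ is Lipschitz continuous. If $\varphi_n\to\varphi$ uniformly with bounded Lipschitz constants, then $\mathcal N\varphi_n\to\mathcal N\varphi$ uniformly.
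* Replacing $\Phi$ by $-\Phi$ replaces $F,\mathcal J,f$ by $-F(x,-p,-A)$, $-\mathcal J(-k)$, $-f$. This *sign change* preserves (P1)–(P4), which are the only properties of $F$ and $\mathcal J$ used in Sections 3.1–3.3.

Next, define the curvature needed to bring $F$ to a level $c$:
$$\kappa^+(x,p,c)=\inf\{A\ge0:F(x,p,A)\ge c\},\qquad\kappa^-(x,p,c)=\inf\{A\ge0:F(x,p,-A)\le c\},$$
with $\inf\emptyset=\infty$. Both functions are lower semicontinuous.

***Definition 1***

*Let $x_0\in(0,1)$. Given slopes $p_-,p_+$, put $p(x)=p_-$ for $x<x_0$ and $p(x)=p_+$ for $x>x_0$. We say that $F$ passes the integral test at $x_0$ if both conditions below hold for all small $\eta>0$.*

*(T+) If $p_-\le p_+$ and $c>\sup\{F(x_0,p,A):p\in[p_-,p_+],\,A\in\mathbb R\}$, then*
$$\int_{x_0-\eta}^{x_0+\eta}\kappa^+(x,p(x),c)\,\mathrm dx=\infty.$$

*(T−) If $p_-\ge p_+$ and $c<\inf\{F(x_0,p,A):p\in[p_+,p_-],\,A\in\mathbb R\}$, then*
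$$\int_{x_0-\eta}^{x_0+\eta}\kappa^-(x,p(x),c)\,\mathrm dx=\infty.$$

The sign change exchanges (T+) and (T−). The test does not involve the jumps. It does not depend on $\psi_0$ either, because $\psi_0$ leaves the supremum and infimum unchanged and changes $\kappa^\pm$ by at most $\psi_0p^2$.

We write $F[U]\ge c$ on a set if $F(x,\chi'(x),\chi''(x))\ge c$ whenever $\chi\in C^2$ and $U-\chi$ has a local maximum, relative to $\Omega$, at a point $x$ of that set. The notation $F[V]\le c$ is defined with local minima.

***Lemma 2***

*Let $U$ be Lipschitz continuous with $F[U]\ge c_1$ near $x_0\in(0,1)$, and set*
$$p=\liminf_{x\downarrow x_0}\frac{U(x)-U(x_0)}{x-x_0}.$$
*If $F(x_0,p,0)<c<c_1$, then $\kappa^+(\cdot,p,c)$ is integrable on a right neighborhood of $x_0$. The same holds on the left, with $p$ defined by $\limsup_{x\uparrow x_0}$.*

**(Proof of Lemma 2)**

Translate so that $x_0=0$ and $U(0)=0$. By (P1), choose $\varepsilon>0$ such that
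$$|F(x,p',A)-F(x,p,A)|\le c_1-c\quad\text{for }|p'-p|\le2\varepsilon\text{ and all }x,A.$$
Choose a small $y>0$ with $U(y)<(p+\varepsilon)y$ and $F(\cdot,p,0)<c$ on $[0,y]$. Then $\kappa:=\kappa^+(\cdot,p,c)$ is positive on $[0,y]$.

Suppose that $\int_0^{y/3}\kappa=\infty$. By lower semicontinuity, there is a continuous $k$ with compact support in $(0,y/3)$ such that $0\le k\le\kappa/2$ and $\int k=3\varepsilon$. Since $k<\kappa$, we have $F(x,p,k(x))<c$ on $[0,y]$.

Define $\chi$ by $\chi(0)=0$, $\chi'(0)=p-\varepsilon$, and $\chi''=k$. Then $|\chi'-p|\le2\varepsilon$ and
$$\chi(y)\ge(p-\varepsilon)\tfrac y3+(p+2\varepsilon)\tfrac{2y}3=(p+\varepsilon)y>U(y).$$
By the definition of $p$, we also have $U>\chi$ for small $x>0$. Hence $U-\chi$ has a local maximum in $(0,y)$. There $c_1\le F(x,\chi',k)<c+(c_1-c)$, a contradiction. Reflection in $x_0$ gives the statement on the left. □

***Lemma 3***

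*Let $U,V$ be Lipschitz continuous on $\Omega$, and let $U-V$ attain its maximum at $x_0$. Suppose that $F[U]\ge c_1$ and $F[V]\le c_2$ near $x_0$, where $c_2<c_1$. Then $x_0\in(0,1)$ and the integral test fails at $x_0$.*

**(Proof of Lemma 3)**

Put $H(p)=F(x_0,p,0)$. Translate $x_0$ to the origin and add constants so that $U\le V$ and $U(0)=V(0)=0$. Set
$$u_+=\liminf_{x\downarrow0}\frac{U}x,\quad u_-=\limsup_{x\uparrow0}\frac{U}x,\quad v_+=\limsup_{x\downarrow0}\frac{V}x,\quad v_-=\liminf_{x\uparrow0}\frac{V}x.$$
Then $u_+\le v_+$ and $v_-\le u_-$ whenever these are defined.

Suppose that $x_0$ is the left endpoint of $\Omega$. If $p>u_+$, then $U(y)<py$ for arbitrarily small $y>0$. So $U-px$ has a local maximum in $[0,y)$, and letting $y\to0$ gives $H(p)\ge c_1$. Likewise $H(p)\le c_2$ for $p<v_+$. This contradicts the continuity of $H$ at $u_+$. The right endpoint is excluded in the same way.

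Thus $x_0$ is interior. If $u_+<p<u_-$, then $U-px$ is negative at points arbitrarily close to $0$ on both sides, and has a local maximum between them. Therefore
$$u_+<u_-\quad\Longrightarrow\quad H\ge c_1\text{ on }[u_+,u_-].\tag{4}$$
Fix $c\in(c_2,c_1)$ and consider three cases.

*Case 1: $u_-<u_+$.* For $p\in(u_-,u_+)$ and any $A$, we have $V\ge U\ge px+Ax^2/2$ near $0$. Hence $F(x_0,p,A)\le c_2$, and this extends to $p\in[u_-,u_+]$ by continuity. Lemma 2 applies on both sides, so (T+) fails with $p_\pm=u_\pm$.

*Case 2: $v_+<v_-$.* This is Case 1 after the sign change, so (T−) fails.

*Case 3: $u_+\le u_-$ and $v_-\le v_+$.* The number $p=\max\{u_+,v_-\}$ lies in both $[u_+,u_-]$ and $[v_-,v_+]$. Either $H(p)<c_1$ or $H(p)>c_2$, and by the sign change we may assume the former. Then (4) gives $u_+=u_-=p$.

We claim that no $A$ satisfies $c_2<F(x_0,p,A)<c_1$. Suppose that one does. Since $F[V]\le c_2$, the inequality $V\ge px+Ax^2/2$ fails in every neighborhood of $0$. So $U(y)<py+Ay^2/2$ for arbitrarily small $y\ne0$.

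If $y>0$, then for small $\varepsilon>0$ the function $U-(p-\varepsilon)x-Ax^2/2$ vanishes at $0$, is positive just to the right of $0$, and is negative at $y$. At an interior maximum point it gives
$$F(x,p-\varepsilon+Ax,A)\ge c_1.$$
If $y<0$, use $p+\varepsilon$ instead. Letting $y,\varepsilon\to0$ gives $F(x_0,p,A)\ge c_1$, a contradiction. This proves the claim.

The continuous function $A\mapsto F(x_0,p,A)$ omits $(c_2,c_1)$ and is below $c_1$ at $A=0$. It is therefore at most $c_2$ everywhere. By Lemma 2, (T+) fails with $p_-=p_+=p$. □

### 3.2 Existence of viscosity solutions

***Definition 2***

*A bounded upper semicontinuous function $u$ on $\bar D$ is a sub-solution of (2) if*
$$\varphi_t+F(x,\varphi_x,\varphi_{xx})+\mathcal Nu+f\ge0$$
*at every point of $D$ where $u-\varphi$ has a local maximum relative to $\bar D$, for every $\varphi\in C^2$. Super-solutions are bounded and lower semicontinuous, and satisfy the opposite inequality at local minima. A viscosity solution is a continuous function on $\bar D$ that is both.*

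At such a maximum point the increments of $u$ are at most $C|z|$, so $\mathcal Nu$ is defined. For continuous functions this is the notion used in [3]. We will use three elementary facts.

**(A)** Suppose that $u\le\tilde u$, with equality at a point where $u$ has the sub-solution property. Then $\tilde u$ has it there too, because $\mathcal J$ is nondecreasing.

**(B)** A function $\chi\in C^2$ with $\mathcal E[\chi]\ge0$ is a sub-solution. This follows from (3). At $t=0$, a test function satisfies $\varphi_t\ge\chi_t$, which is the required direction.

**(C)** Let $u$ be a sub-solution and $s\le T$. If $\chi\in C^2$, $\mathcal E[\chi]\le0$ for $t<s$, and $u(s,\cdot)\le\chi(s,\cdot)$, then $u\le\chi$ for $t\le s$. Otherwise $u-\chi-\varepsilon(s-t)$ has a positive maximum at some $t<s$ for small $\varepsilon$. There $\mathcal Nu\le\mathcal N\chi$, which gives $\mathcal E[\chi]\ge\varepsilon$.

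The next lemma regularizes sub-solutions without using any modulus of continuity of $\sigma$.

***Lemma 4***

*Let $u$ be a sub-solution, let $\varepsilon,\eta_0>0$ be small, and set $C_1=C_0+1$. There is a sub-solution $\hat u$ with source $f+C_1\varepsilon$ which is Lipschitz continuous in $x$, uniformly in $t$, and satisfies*
$$u(t,x)\le\hat u(t,x)\le\max_{|y-x|\le\eta_0}u(t,y).$$

**(Proof of Lemma 4)**

Take $\eta\le\eta_0$ as in (P3), so small that $|f(t,x)-f(t,y)|\le\varepsilon$ for $|x-y|\le\eta$. Define
$$\zeta(s)=\varepsilon\int_0^s\frac{\mathrm ds'}{\delta+\rho(s')},\qquad\hat u(t,x)=\max_{y\in\Omega}\{u(t,y)-\zeta(|x-y|)\}.$$
By Assumption 1(iii), we can fix $\delta>0$ with $\zeta(\eta)>\sup u-\inf u$. Every maximizer $y$ then satisfies $|x-y|\le\eta$, which gives the stated bounds. The function $\hat u$ is upper semicontinuous and $(\varepsilon/\delta)$-Lipschitz in $x$. Moreover,
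$$\zeta'\rho\le\varepsilon,\qquad\zeta''\le-(\zeta')^2/\varepsilon.\tag{5}$$

Let $\hat u-\varphi$ have a local maximum at $(t,x)\in D$, and let $y$ be a maximizer. By (1), $\hat u(t,\tau_zx)\ge u(t,\tau_zy)-\zeta(|x-y|)$ for all $z$. Hence
$$\mathcal N\hat u(t,x)\ge\mathcal Nu(t,y).\tag{6}$$
If $y=x$, the conclusion follows from (A).

If $y\ne x$, put $p=\zeta'(|x-y|)\operatorname{sgn}(y-x)$. The function $u(s,y')-\varphi(s,x)-\zeta(|x-y'|)$ has a local maximum at $(s,y')=(t,y)$. By (5),
$$\varphi_t(t,x)+F(y,p,-p^2/\varepsilon)+\mathcal Nu(t,y)+f(t,y)\ge0.$$
The function $-\zeta(|x'-y|)-\varphi(t,x')$ has a local maximum at $x'=x$. By (3) and (5),
$$F(x,p,p^2/\varepsilon)\le F(x,\varphi_x,\varphi_{xx}).$$
These two inequalities, (P3), and (6) give the sub-solution inequality with source $f+C_1\varepsilon$. □

Existence does not require the integral test.

***Theorem 1***

*Under Assumption 1, let $f\in C(\bar D)$ and $g\in C(\Omega)$. Equation (2) has viscosity solutions $\overline\Phi$ and $\underline\Phi$ with terminal value $g$ and the following properties. Every sub-solution $u$ with $u(T,\cdot)\le g$ satisfies $u\le\overline\Phi$. Every super-solution $v$ with $v(T,\cdot)\ge g$ satisfies $v\ge\underline\Phi$.*

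**(Proof of Theorem 1)**

By the sign change it suffices to construct $\overline\Phi$. Let $\mathcal S$ be the set of sub-solutions with $u(T,\cdot)\le g$, and let $\overline\Phi$ be the upper semicontinuous envelope of $\sup\mathcal S$.

*Step 1: $\overline\Phi\in\mathcal S$.* Take $g_\varepsilon\in C^2$ within $\varepsilon$ of $g$. For large $C_\varepsilon$, the functions
$$\chi^\pm=g_\varepsilon\pm(\varepsilon+C_\varepsilon(T-t))$$
satisfy $\mathcal E[\chi^+]\le0\le\mathcal E[\chi^-]$. By (B) and (C), $\chi^-\le\overline\Phi\le\chi^+$. So $\overline\Phi$ is bounded and equals $g$ at $T$.

Let $\overline\Phi-\varphi$ have a local maximum at $(t,x)\in D$. Adding a quartic to $\varphi$ makes it strict. There are then $u_n\in\mathcal S$ and points $(t_n,x_n)\to(t,x)$, maximizing $u_n-\varphi$ on a fixed neighborhood, with $u_n(t_n,x_n)\to\overline\Phi(t,x)$. The increments of $u_n$ at these points are at most $C|z|$. Their upper limit is at most the increment of $\overline\Phi$ at $(t,x)$. By (P4), the sub-solution inequality passes to the limit.

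*Step 2: continuity.* Apply Lemma 4 to $u=\overline\Phi$, with $\eta_0$ so small that $\hat u(T,\cdot)\le g+\varepsilon$. Then $\hat u-\varepsilon-C_1\varepsilon(T-t)\in\mathcal S$, and hence
$$\overline\Phi\le\hat u\le\overline\Phi+(1+C_1T)\varepsilon.$$
So the functions $\overline\Phi(s,\cdot)$, $s\in[0,T]$, are equicontinuous. Each is within $\varepsilon$ of a function $g_s$ whose $C^2$ norm is bounded independently of $s$.

Put $\chi^\pm=g_s\pm(\varepsilon+C_\varepsilon(s-t))$, with $C_\varepsilon$ large and independent of $s$. By (C), $\overline\Phi\le\chi^+$ for $t\le s$. By (A) and (B), the function equal to $\max\{\overline\Phi,\chi^-\}$ for $t\le s$ and to $\overline\Phi$ for $t>s$ belongs to $\mathcal S$. Thus $\overline\Phi\ge\chi^-$ for $t\le s$. We obtain
$$|\overline\Phi(t,x)-\overline\Phi(s,x)|\le2\varepsilon+C_\varepsilon|s-t|,$$
so $\overline\Phi$ is continuous.

*Step 3: the super-solution property.* Suppose that $\overline\Phi-\varphi$ has a local minimum, equal to zero, at $(t_0,x_0)\in D$, and that
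$$\varphi_t+F(x_0,\varphi_x,\varphi_{xx})+\mathcal N\overline\Phi+f>0$$
there. Set $\varphi_\delta=\varphi+\delta-(t-t_0)^4-(x-x_0)^4$. Let $u_\delta=\max\{\overline\Phi,\varphi_\delta\}$ on a fixed small neighborhood of $(t_0,x_0)$, and $u_\delta=\overline\Phi$ elsewhere.

As $\delta\downarrow0$, we have $u_\delta\to\overline\Phi$ uniformly, and the set where $u_\delta=\varphi_\delta$ in that neighborhood shrinks to $(t_0,x_0)$. On this set the increments of $u_\delta$ are at least $-C|z|$. By (P4), the strict inequality holds on it for small $\delta$, with $\varphi_\delta$ and $\mathcal Nu_\delta$ in place of $\varphi$ and $\mathcal N\overline\Phi$. By (3) and (A), $u_\delta\in\mathcal S$. This contradicts $u_\delta(t_0,x_0)>\overline\Phi(t_0,x_0)$. □

### 3.3 Uniqueness of viscosity solutions

The following is our main result.

***Theorem 2***

*Under Assumption 1, for any fixed $T>0$, the following are equivalent.*

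*(a) $F$ passes the integral test at every point of $(0,1)$.*

*(b) For every $f\in C(\bar D)$, every sub-solution $u$ and super-solution $v$ of (2) with $u(T,\cdot)\le v(T,\cdot)$ satisfy $u\le v$ on $\bar D$.*

*(c) For every nonnegative $f\in C(\bar D)$, equation (2) has at most one viscosity solution with $\Phi(T,\cdot)=0$.*

*In that case, (2) has exactly one viscosity solution for each continuous source and terminal value.*

**(Proof of Theorem 2)**

Clearly (b) implies (c). The last assertion follows from (b) and Theorem 1.

**(a) implies (b).** Fix a small $\varepsilon>0$. By semicontinuity, there is $\eta_0>0$ with $u(T,y)-v(T,y')\le\varepsilon$ for $|y-y'|\le2\eta_0$. Lemma 4 gives $\hat u$. After the sign change, it also gives a super-solution $\check v\le v$ with source $f-C_1\varepsilon$. Set
$$u_1=\hat u-\varepsilon-(C_1+1)\varepsilon(T-t),\qquad v_1=\check v+C_1\varepsilon(T-t).$$
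Then $u_1$ is a sub-solution with source $f-\varepsilon$, and $v_1$ is a super-solution with source $f$. Both are $L$-Lipschitz in $x$ for some $L$, and $u_1\le v_1$ at $T$. It suffices to prove $u_1\le v_1$ and then let $\varepsilon\to0$.

Suppose that $\max(u_1-v_1)>0$. Let $(t_0,s_0,x_0)$ maximize
$$u_1(t,x)-v_1(s,x)-n(t-s)^2.$$
As $n\to\infty$, every cluster point of these maximizers has the form $(t,t,x)$, where $(t,x)$ maximizes $u_1-v_1$. We can therefore fix $n$ so that $t_0,s_0<T$ and $|f(t_0,x_0)-f(s_0,x_0)|\le\varepsilon/2$.

With $\beta=2n(t_0-s_0)$, define the $L$-Lipschitz functions
$$U(x)=\max_{t}\{u_1(t,x)-\beta(t-t_0)-3n(t-t_0)^2\},$$
$$V(x)=\min_{s}\{v_1(s,x)-\beta(s-s_0)+3n(s-s_0)^2\}.$$
Let $t(x)$ and $s(x)$ be optimizers. We have
$$n(t-s)^2\le n(t_0-s_0)^2+\beta(t-t_0)-\beta(s-s_0)+2n(t-t_0)^2+2n(s-s_0)^2.$$
The maximality of $(t_0,s_0,x_0)$ thus gives
$$U(x)-V(x)\le u_1(t_0,x_0)-v_1(s_0,x_0)-n(t(x)-t_0)^2-n(s(x)-s_0)^2.$$
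Also $U(x_0)-V(x_0)\ge u_1(t_0,x_0)-v_1(s_0,x_0)$. Hence $U-V$ is maximal at $x_0$, and $(t(x),s(x))\to(t_0,s_0)$ as $x\to x_0$. In particular, $\mathcal NU(x_0)\le\mathcal NV(x_0)$.

Let $U-\chi$ have a local maximum at a point $x$ near $x_0$. Then $\chi+\beta(t-t_0)+3n(t-t_0)^2$ is a test function for $u_1$ at $(t(x),x)$. The definition of $U$ gives $\mathcal Nu_1(t(x),x)\le\mathcal NU(x)$. Since $\mathcal NU$ is continuous,
$$F(x,\chi',\chi'')\ge-\beta-\mathcal NU(x_0)-f(t_0,x_0)+\varepsilon-o(1)\quad(x\to x_0),$$
with an error independent of $\chi$. Similarly, at a local minimum of $V-\chi$,
$$F(x,\chi',\chi'')\le-\beta-\mathcal NV(x_0)-f(s_0,x_0)+o(1).$$
The first constant exceeds the second by at least $\varepsilon/2$. So $F[U]\ge c_1$ and $F[V]\le c_2$ near $x_0$ for some $c_2<c_1$. By Lemma 3, this contradicts (a).

**(c) implies (a).** Suppose that the test fails. We construct two solutions with zero terminal value. Adding a constant $C$ to $f$ adds $C(T-t)$ to each solution, so the sign of $f$ is immaterial. By the sign change, we may assume that (T+) fails for some $x_0$, $p_-\le p_+$, and $c$.

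Let $m$ be the supremum in (T+), and set
$$\gamma=(c-m)/8,\qquad\ell_1=m+7\gamma,\qquad\ell_2=m+3\gamma.$$
By (P1), choose $\varepsilon>0$ so that, for all $x$ and $A$,
$$|F(x,p,A)-F(x,p',A)|\le\gamma\quad\text{if }p,p'\in[p_--2\varepsilon,p_++2\varepsilon],\ |p-p'|\le\varepsilon.\tag{7}$$
Choose $I=[x_0-\eta,x_0+\eta]\subset(0,1)$ so small that $F(\cdot,p_\pm,0)\le m+\gamma$ on $I$ and
$$\int_I\kappa^+(x,p(x),c)\,\mathrm dx\le\varepsilon/4.$$

*Step 1: two local profiles.* Put $\vartheta(A)=A/(1+A)$ and $\vartheta(\infty)=1$. Work on each half of $I$ separately, with $|p-p_\pm|\le\varepsilon$ on the corresponding half. For $i=1,2$, let $\Xi_i(x,p)$ be the root $A>0$ of
$$F(x,p,A)+\gamma\vartheta(A)=\ell_i,$$
and let $\Xi_i=\infty$ if there is no root. The left side is continuous and strictly increasing in $A$. At $A=0$ it is at most $m+2\gamma<\ell_i$. Hence $\Xi_i$ is continuous as a map into $(0,\infty]$. By (7) and $\ell_i\le c-\gamma$,
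$$\Xi_i(x,p)\le\kappa^+(x,p(x),c).$$

Carathéodory's theorem [15, Chapter 2] gives an absolutely continuous solution of an ordinary differential equation whose right side is measurable in $x$, continuous in the unknown for almost every $x$, and bounded by an integrable function. We can thus solve
$$P_i'=\Xi_i(x,P_i),\qquad P_i(x_0\pm)=p_\pm$$
on both halves of $I$, with $|P_i-p(x)|\le\varepsilon/4$. Set
$$w_i(x)=\int_{x_0}^xP_i,\qquad k_i(x)=\Xi_i(x,P_i(x)),\qquad\Lambda_i=\ell_i-\gamma\vartheta(k_i).$$
Since $m+\gamma<\ell_i$, we have $k_i(x_0\pm)=\infty$. So $\Lambda_i$ is continuous on $I$, with values in $[\ell_i-\gamma,\ell_i]$.

We claim that $w_i$ is a viscosity solution of $F(x,w_i',w_i'')=\Lambda_i$ in the interior of $I$. Where $k_i<\infty$, it is a $C^2$ solution. Near a point where $k_i=\infty$, the function $w_i-Ax^2/2$ is convex for every $A$, so no test function touches $w_i$ from above. A test function touching from below at such a point gives $F\le\ell_i-\gamma=\Lambda_i$. For $x\ne x_0$ this holds because there is no root. For $x=x_0$ it holds because the slope lies in $[p_-,p_+]$, so that $F\le m$.

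*Step 2: failure of comparison.* The function $k_1$ is finite almost everywhere. Shrink $\eta$ so that it is finite at both ends of $I$. Extend $w_1$ to a function $w$ on $\Omega$ by its second-order Taylor polynomials at those ends. Extend $\Lambda_1$ continuously by $F(x,w',w'')$. Then $w$ is a time-independent solution of (2) with the continuous source
$$f_1=-\Lambda_1-\mathcal Nw.$$

Set $T_1=T/2$. For small $\mu\in(0,\gamma]$ and $t\le T_1$, define
$$v(t,x)=\min\{w(x),\ w_2(x)+\varepsilon|x-x_0|-\mu(T_1-t)\}\quad(x\in I),$$
and $v=w$ outside $I$. On $I$ we have $|w-w_2|\le\frac\varepsilon2|x-x_0|$. So for small $\mu$, $v=w$ near the ends of $I$, and
$$v(T_1,\cdot)=w,\qquad w-\mu T_1\le v\le w,\qquad v(0,x_0)=w(x_0)-\mu T_1.$$
The Lipschitz constant of $v$ in $x$ is bounded independently of $\mu$. We may therefore also assume $|\mathcal Nv-\mathcal Nw|\le\gamma$.

We check that $v$ is a super-solution with source $f_1$. Where $v=w$, this follows from (A) and the sign change. Elsewhere, a test function $\varphi$ from below has $\varphi_t\le\mu$ and $F(x,\varphi_x,\varphi_{xx})\le\ell_2+\gamma$. For $x\ne x_0$, the second bound follows from Step 1 and (7). For $x=x_0$, it follows from (7) and $\varphi_x\in[p_--\varepsilon,p_++\varepsilon]$. Consequently,
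$$\varphi_t+F+\mathcal Nv+f_1\le\mu+(\ell_2+\gamma)+\gamma-(\ell_1-\gamma)=\mu-\gamma\le0.$$

*Step 3: two solutions with zero terminal value.* Put $\delta=\mu T_1/8$ and take $g_0\in C^2$ within $\delta$ of $w$. On $[T_1,T]$, the function $\chi=g_0(x)(T-t)/T_1$ solves (2) classically for some continuous source $f_0$. Let $M=\max|f_1-f_0|$. Choose a smooth $\xi:[T_1,T]\to[0,1]$ with $\xi(T_1)=1$ and $M\int_{T_1}^T\xi\le\delta$. Define the continuous source
$$f=f_1\quad(t\le T_1),\qquad f=\xi f_1+(1-\xi)f_0\quad(t\ge T_1).$$

By Theorem 1, there is a solution $\Phi$ on $[T_1,T]$ with $\Phi(T,\cdot)=0$. Apply (C) and its counterpart for super-solutions to $\chi\pm M\int_t^T\xi$. This gives $|\Phi(T_1,\cdot)-w|\le2\delta$.

Continue $\Phi$ to $[0,T_1]$ by either of the extremal solutions with terminal value $\Phi(T_1,\cdot)$. Both continuations solve (2) on $D$. Indeed, the inequalities at $t=T_1$ hold because Definition 2 includes the initial time. By Theorem 1 and Step 2, the two continuations satisfy $\overline\Phi\ge w-2\delta$ and $\underline\Phi\le v+2\delta$. They differ by at least $4\delta$ at $(0,x_0)$, so (c) fails. □

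### 3.4 Explicit criteria and examples

We use the convention $1/0=\infty$.

***Corollary 1***

*In addition to Assumption 1, let $\sigma(x,\alpha)=a(x)s(x,\alpha)$, where $a$ and $s$ are continuous and $s$ never vanishes. Then statements (a)–(c) of Theorem 2 hold if and only if*
$$\int_{x_0-\eta}^{x_0+\eta}\frac{\mathrm dx}{a(x)^2}=\infty\quad\text{for every zero }x_0\in(0,1)\text{ of }a\text{ and all small }\eta>0.$$

**(Proof of Corollary 1)**

For $A\ge0$, the quantity $\pm(F(x,p,\pm A)-F(x,p,0))$ lies between $\frac12a(x)^2A\min s^2$ and $\frac12a(x)^2A\max s^2$. If $a(x_0)\ne0$, the supremum and infimum in Definition 1 are infinite, and the test holds vacuously.

If $a(x_0)=0$, they are finite. For each admissible $c$, the quantity $|c-F(x,p(x),0)|$ stays between two positive constants near $x_0$. The relevant function $\kappa^\pm(x,p(x),c)$ therefore lies between two positive multiples of $a(x)^{-2}$. □

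In [3] the function $a$ is positive on $(0,1)$. Theorem 1 of [3] thus remains true when $a$ is merely continuous, the ambiguity is unbounded, and the volatility factor is controlled. A solution also exists. For $a(x)=x(1-x)|x-\frac12|^\beta$ with $\beta>0$, uniqueness for all sources holds exactly when $\beta\ge\frac12$.

The next criterion allows the players to switch the noise off.

***Corollary 2***

*In addition to Assumption 1, suppose that each $x_0\in(0,1)$ admits finite nonnegative measurable functions $C,R$ such that, near $x_0$,*
$$\sigma(x,\alpha)^2\le C(x)\sigma(x_0,\alpha)^2+R(x)\quad\text{for all }\alpha,$$
*and $1/R$ is not integrable on any neighborhood of $x_0$. Then (a)–(c) hold. This is the case if $\sigma$ does not vanish on $(0,1)\times Q\times W$, or if $\sigma$ is $\frac12$-Hölder continuous in $x$, uniformly in $\alpha$.*

**(Proof of Corollary 2)**

Let $m<c$ be the supremum in (T+). As $x\to x_0$, uniformly in $A\ge0$,
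$$F(x,p_\pm,A)\le F(x_0,p_\pm,C(x)A)+\tfrac12R(x)A+o(1)\le m+\tfrac12R(x)A+o(1).$$
Hence $\kappa^+\ge(c-m)/R$ near $x_0$, which proves (T+). The proof of (T−) is symmetric. In the first special case take $R=0$. In the second take $C=2$ and $R$ a multiple of $|x-x_0|$. □

In the examples, $d=x-\frac12$ and $r=h=\psi_0=0$.

***Example 1 (the dynamics under fixed controls do not decide uniqueness)***

Let $Q$ be a single point, $W=[0,1]$, $b=0$, and
$$\sigma(x,\omega)=x(1-x)\,\omega^{1/4}\min\{1,|d|/\omega\},\qquad\sigma(x,0)=0.$$
Each $\sigma(\cdot,\omega)$ is Lipschitz continuous. However, $F=\frac12x^2(1-x)^2|d|^{1/2}A$ for $A\ge0$. So (T+) fails at $\frac12$, and uniqueness fails for some source.

Conversely, let nature choose $\sigma$ from $x(1-x)\cdot\{0,|d|^{1/4},1\}$. The diffusion given by the middle choice is not unique in law [10]. Yet $F=\frac12x^2(1-x)^2A^+$ passes the test everywhere.

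***Example 2 (two slopes are needed)***

Near $\frac12$, let the decision-maker choose $(\frac12\sigma^2,b)$ to be $(\omega\sqrt{d^+},-1)$ or $(\omega\sqrt{d^-},1)$, where $\omega\in\{0,1\}$. Then
$$F=\min\{\sqrt{d^+}A^+-p,\ \sqrt{d^-}A^++p\}.$$
Condition (T−) holds at $\frac12$ because $F=-|p|$ for $A\le0$. If $p_-=p_+=p$ and $c>-|p|$, then $\kappa^+=\infty$ on at least one side, so (T+) holds for equal slopes. But $p_\pm=\pm1$ and $c=\frac12$ give $\kappa^+=\frac32|d|^{-1/2}$, which is integrable. Uniqueness therefore fails, and only unequal slopes detect this at $\frac12$.

## 4. Conclusions

Under Assumption 1, we determined exactly when the HJBI equation (2) is uniquely solvable for all continuous data. The criterion is local and depends on neither the jumps nor the ambiguity-aversion parameters $\psi_0$ and $\psi$. When it holds, comparison is available for semicontinuous functions, the form used in convergence proofs for monotone schemes [16].

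The proofs rely on the state being one-dimensional and on the jumps having finite variation. We have not identified the solution with the value of a stochastic game, and we have not treated the distribution solutions of [3]. When the test fails, it would be of interest to know which solution a given numerical scheme selects.
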